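\documentclass{article}
\usepackage{times,amsmath,amssymb}
\newtheorem{theorem}{Theorem}

\title{On Approximating All Symmetric Distances (With One Sketch)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a data matrix $\mathbf A\in\mathbb R^{n\times D}$ is too large to keep, distances between its rows must be estimated from short sketches. The sketches are often built before anyone knows which distance will be wanted.

For $l_p$ with $p>2$, sketching rows separately with small relative error requires size polynomial in $D$. Li proposed exploiting the marginal norms of the rows when $p$ is even. We determine what the margins can achieve for every symmetric norm. If the error in $\|x-y\|$ is measured against $\|x\|+\|y\|$, the optimal error at sketch size $m$ is
\[
E(m)=\max_{v\ne0}\ \max_{1\le j\le m}\ \frac{\|v^{\oplus j}\|}{\sqrt j\,\|v^{\oplus m}\|},
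\]
where $v^{\oplus j}$ consists of $j$ disjoint copies of $v$. This is tight up to a constant factor in the error and a polylogarithmic factor in the size. A single sketch, which does not depend on the norm, attains the bound for all symmetric norms at once.

We also characterize the symmetric norms for which all pairwise distances can be stored, with relative error $\epsilon$, in polylogarithmically many bits per row. One summary again serves all such norms. Finally, we prove the sparsification conjecture of Andoni, B\l asiok and Filtser on inner products, in the larger class of unconditional norms.
\end{abstract}

\section{Introduction}

This paper gives one sketch for the rows of a data matrix $\mathbf A\in\mathbb R^{n\times D}$ that is nearly optimal for the distance in every \emph{symmetric norm}, that is, every norm invariant under permutations and sign changes of the coordinates. The class includes the $l_p$, Orlicz, Lorentz and top-$t$ norms.

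Stable random projections estimate $l_p$ distances with small relative error when $p\le2$ \cite{Indyk}. For $p>2$, any such sketch needs $\Omega(D^{1-2/p})$ bits \cite{BJKS}. The relative-error problem is now well understood for other norms too. Andoni, Krauthgamer and Razenshteyn \cite{AKR} characterized the norms with constant-size sketches. B\l asiok et al.\ \cite{BBCKY} determined the streaming complexity of every symmetric norm, up to $\mathrm{poly}(\epsilon^{-1}\log D)$ factors, with a linear sketch that serves many norms at once.

Li \cite{Li} took a different route. Each row is available in full when it is sketched, so its \emph{margins} (its own norms) can be computed exactly, and only the interaction between two rows has to be estimated. For even $p$, he expanded $\|x-y\|_p^p$ into margins and inner products of powers of $x$ and $y$, and projected the latter; see also \cite{LMS}. He pointed out that $p$ is a parameter one would like to tune.

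That method needs $p$ to be even, and its accuracy still depends on $D$. For the $l_4$ unit vectors $x=e_1$ and $y=D^{-1/4}(1,\dots,1)$, its variance with $k$ projections has order $\sqrt D/k$. It nevertheless suggests a general question. For a given norm, how many bits are needed to estimate $\|x-y\|$ to within $\epsilon(\|x\|+\|y\|)$, and does the sketch have to be designed for that norm?

The closest result we know concerns inner products rather than distances. Andoni, B\l asiok and Filtser \cite{ABF} showed that the one-way communication cost of the $l_p$ duality pairing is $\epsilon^{-\max(2,p)}$ up to a logarithm. For a general symmetric norm they obtained bounds of $\Omega(k)$ and $k^{O(\log\log k)}\mathrm{polylog}\,D$, where $k$ measures the largest copy of $l_\infty^k$ in the space. Coordinated samples have also long been used to estimate many distances from one sketch \cite{CRS,CK,CohenDist}, chiefly distances that are sums over coordinates.

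A related task is to store all pairwise distances when the whole matrix is available to the encoder. Indyk and Wagner \cite{IW} solved it for $l_p$ with $1\le p\le2$. For a fixed $p>2$, there are short labels with approximation $O(\log^{1-1/p}n)$ \cite{KP}, and recently an embedding into $n^{o(1)}$ dimensions with any fixed distortion above one \cite{OAI}. The distance oracles of \cite{DSWZ} cover all symmetric norms but inherit the dependence on $D$ from \cite{BBCKY}.

\subsection{The Methodology}

A symmetric norm is controlled by the top-$t$ norms through majorization, a fact also used in \cite{ANNRW}. We therefore estimate all top-$t$ norms of $x-y$ together. The samples are coordinated, with inclusion probability inversely proportional to rank, as in Cohen's universal sample \cite{CohenMO}. The estimator telescopes over dyadic sampling rates, as in Cohen and Kaplan \cite{CK}.

The main step is to show that the errors for all $t$ are bounded by the top-$t$ norms of \emph{one explicit vector}. This vector is a combination of the vectors $w^{\oplus j}/\sqrt j$, where $w$ records every $m$-th sorted entry of the rows. We then show that each of these terms is unavoidable, in every symmetric norm, by building a hard communication problem from it.

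\subsection{Paper Organization}

Section \ref{sec:main} presents the sketch and our main result, the matching bounds in Theorems \ref{thm:upper} and \ref{thm:lower}. Section \ref{sec:rel} treats relative error for all pairs of rows. Section \ref{sec:ip} treats inner products. The proofs are in the appendices.

\section{Rank Sampling for Symmetric Norms}\label{sec:main}

Throughout, $D\ge2$, symmetric norms are scaled so that $\|e_1\|=1$, and short vectors are padded with zeros. We write $x^*_1\ge x_2^*\ge\cdots$ for the sorted absolute values of $x$, with $x_s^*=0$ for $s>D$. The top-$t$ norm is
\begin{equation}\label{eq:top}
T_t(x)=\sum_{s\le t}x^*_s=\int_0^\infty\min\big(t,\#\{i:|x_i|>\lambda\}\big)\,d\lambda .
\end{equation}
We use Ky Fan's dominance principle \cite{Bhatia}: if $T_t(x)\le T_t(y)$ for $t=1,\dots,D$, then $\|x\|\le\|y\|$ in every symmetric norm.

Let $v^{\oplus j}$ be the concatenation of $j$ copies of $v$. For a symmetric norm and an integer $1\le m\le D$, define
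\begin{equation}\label{eq:E}
E(m)=\max_{0\neq v\in\mathbb R^{\lfloor D/m\rfloor}}\ \max_{1\le j\le m}\ \frac{\|v^{\oplus j}\|}{\sqrt j\,\|v^{\oplus m}\|}.
\end{equation}

\subsection{The Sampling Strategy}

Fix $m$ and a failure probability $0<\delta\le1/2$. Set
\[
\Lambda=\ln(12D^3/\delta),\qquad J=1+\log_2m,\qquad b=\lceil2\Lambda J^2\rceil,\qquad M=bm.
\]
Draw $U_1,\dots,U_D$ independently and uniformly from $(0,1)$. All rows share these numbers.

Let $\rho_x(i)$ be the rank of $|x_i|$ in decreasing order, with ties broken by index. The sketch of $x$ contains
\begin{itemize}
\item the pairs $(i,x_i)$ for which $U_i\le M/\rho_x(i)$, and
\item the margins $x^*_{2^lM}$ for the integers $l\ge0$ with $2^lM\le D$.
\end{itemize}
It is computed from $x$ alone by one sort. We count size in words, where a word holds an index or an entry.

\subsection{The Estimator}

Given the sketches of $x$ and $y$, define for $l\ge0$
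\[
\tau_l=\max(x^*_{2^lM},y^*_{2^lM}),\qquad S_l(a)=\mathrm{sign}(a)(|a|-\tau_l)_+,
\]
\[
z_i^{(l)}=|S_l(x_i)-S_l(y_i)|.
\]
Suppose $U_i\le2^{-l}$. If $|x_i|>\tau_l$, then $\rho_x(i)<2^lM$, so $x_i$ was stored. The same holds for $y_i$. Hence $z_i^{(0)},\dots,z_i^{(l)}$ can be computed exactly by treating missing entries as zero.

For $1\le t\le D$, let $l(t)$ be the least $l\ge0$ with $2^lb\ge t$. For $\lambda\ge0$ put
\begin{align*}
c_{i,l}(\lambda)&=(z_i^{(l)}-\lambda)_+-(z_i^{(l-1)}-\lambda)_+,\\
\hat F_t(\lambda)&=\sum_{i=1}^D\Big[(z_i^{(0)}-\lambda)_++\sum_{l=1}^{l(t)}2^l\,\mathbf 1\{U_i\le2^{-l}\}\,c_{i,l}(\lambda)\Big],\\
\hat T_t&=\min_{\lambda\ge0}\big(t\lambda+\hat F_t(\lambda)\big),\qquad \hat T_0=0.
\end{align*}
Let $\tilde T$ be the least concave nondecreasing majorant of $\hat T$ on $\{0,\dots,D\}$. The output is the vector $\hat z$ with $\hat z_t=\tilde T_t-\tilde T_{t-1}$. No norm has been used so far.

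\begin{theorem}\label{thm:upper}
For any $x,y\in\mathbb R^D$, the following holds with probability at least $1-\delta$. Both sketches have $O(m\log^3D\,\log(D/\delta))$ words, and for every symmetric norm simultaneously,
\[
\big|\,\|\hat z\|-\|x-y\|\,\big|\le27\,E(m)\,(\|x\|+\|y\|).
\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:upper}. $\Box$

\subsection{Optimality for Every Norm}

A sketch designed for one particular norm cannot do substantially better.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix any symmetric norm and any $1\le m\le D$. Suppose that, for all $x,y$ in the unit ball, $\|x-y\|$ can be estimated to within $cE(m)$ with probability $2/3$ from a sketch of $x$, shared randomness, and the whole of $y$. Then the sketch has at least $cm$ bits. This remains true if the estimator also knows $x^*$.
\end{theorem}
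\noindent\textbf{Proof.} See Appendix \ref{app:lower}. $\Box$

\medskip
Let $s(\epsilon)$ be the least number of bits per sketch that gives error $\epsilon$ on the unit ball with probability $2/3$. Let $m(\epsilon)$ be the largest $m\le D$ with $E(m)\ge\epsilon$. The two theorems give, for $0<\epsilon\le c$,
\begin{equation}\label{eq:char}
c\,m(\epsilon/c)\ \le\ s(\epsilon)\ \le\ O\big(m(\epsilon/56)\,\log^4D\,\log(D/\epsilon)\big).
\end{equation}
For the upper bound, first round the entries toward zero to multiples of $\epsilon/(56D)$. This moves each vector by at most $\epsilon/56$. If $m(\epsilon/56)=D$, store the rounded vector. Otherwise apply Theorem \ref{thm:upper} with $m=m(\epsilon/56)+1$.

The quantity $E(m)$ is easy to evaluate. For $l_p$ we have $\|v^{\oplus j}\|=j^{1/p}\|v\|$, so
\[
E(m)=m^{-1/\max(2,p)}.
\]
The optimal size is therefore about $\min(D,\epsilon^{-\max(2,p)})$ for every fixed real $p\ge1$, whether or not $p$ is even. For the top-$t$ norm, (\ref{eq:top}) shows that the maximum in (\ref{eq:E}) is attained by a $0/1$ vector. This gives
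\[
E(m)=\Theta\big(\min\big(1,\sqrt{D/(mt)}\big)\big),
\]
so the optimal size is about $\min(D,D/(t\epsilon^2))$. The best $j$ in (\ref{eq:E}) is $1$ for $p>2$ and $m$ for $p<2$. For top-$t$ norms it can lie anywhere in between.

\section{Relative Errors for All Pairwise Distances}\label{sec:rel}

An error proportional to the margins is too large for rows that are very close. An encoder that sees the whole matrix can avoid it by sampling \emph{differences} of nearby rows.

For a symmetric normed space $X=(\mathbb R^D,\|\cdot\|)$, let $q(X)$ be the least integer $q\ge2$ such that
\[
\|v^{\oplus q}\|\ge4\|v\|\qquad\text{for all }v\in\mathbb R^{\lfloor D/q\rfloor}.
\]
The condition is vacuous for $q>D$, and it holds for all $q\ge q(X)$. This is a finite-dimensional form of a Boyd index \cite{Boyd}. For example, $q(l_p)\le\lceil4^p\rceil$.

The summary connects the rows by a sparse hierarchy, similar to the emulators of Thorup and Zwick \cite{TZ}. Edges at higher levels are longer but much fewer, so they can be given larger samples. The hierarchies are built from $O(\log D)$ auxiliary quasi-norms, and not from $X$. In this section a word may also hold the difference of two entries.

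\begin{theorem}\label{thm:rel}
Let $n\ge2$ and $0<\epsilon\le1/40$. There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item For every integer $q\ge2$, every $\mathbf A\in\mathbb R^{n\times D}$ has a summary of
\[
O\big(n\,(C/\epsilon)^{2+\log_2q}\log^2(nD)\big)
\]
words with this property. Given the indices of any two rows $x,y$, one can compute from the summary a vector $\hat z$ such that
\[
(1-\epsilon)\|x-y\|_X\le\|\hat z\|_X\le(1+\epsilon)\|x-y\|_X
\]
for every symmetric $X$ with $q(X)\le q$.
\item For every symmetric $X$, a summary that determines all pairwise distances in $X$ to within a factor $1\pm\epsilon$ needs $\Omega(n\min(q(X),n))$ bits in the worst case. This holds even for entries of $O(\log D)$ bits.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:rel}. $\Box$

\medskip
Suppose $\epsilon$ is fixed, $n\ge D$, and entries have $O(\log n)$ bits. Then the number of bits per row lies between $\Omega(q(X))$ and $q(X)^{O(1)}\log^3n$. It is polylogarithmic exactly when $q(X)$ is.

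In particular, for a fixed $p_0$, one summary with $O_{p_0,\epsilon}(\log^2(nD))$ words per row gives every pairwise $l_p$ distance for every real $p\in[1,p_0]$. The exponent can thus be tuned after the data have been discarded.

\section{Inner Products for Unconditional Norms}\label{sec:ip}

The cross term $\sum_ix_i^3y_i$ in Li's expansion pairs a vector of $l_{4/3}$ with a vector of $l_4$. The general problem is to estimate $\langle v,w\rangle$ when $\|v\|\le1$ and $\|w\|_*\le1$, where $\|\cdot\|_*$ is the dual norm.

Following \cite{ABF}, a norm has an \emph{$(\epsilon,1/3,s)$-sparsification} if each $v$ in its unit ball can be replaced by a random vector $\hat v$ with at most $s$ nonzero entries, such that
\[
\Pr\big(|\langle\hat v-v,w\rangle|\le\epsilon\big)\ge2/3\qquad\text{whenever }\|w\|_*\le1.
\]
Suppose a symmetric norm contains no linear copy of $l_\infty^k$ with distortion $1/\epsilon$. Theorem 8 of \cite{ABF} gives error $O(\epsilon)$ with $s=k^{O(\log\log k)}\log^2D$. Conjecture 9 there asserts that $s=k^{O(1)}$ suffices.

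The conjecture is true, and it only needs the norm to be \emph{unconditional}, that is, invariant under sign changes. The dependence on $D$ disappears when the sampling weights are adapted to the norm.

\begin{theorem}\label{thm:ip}
Let $0<\epsilon<1$. If an unconditional norm on $\mathbb R^D$ contains no linear copy of $l_\infty^k$ with distortion at most $1/\epsilon$, then it has a $(15\epsilon,1/3,s)$-sparsification with
\[
s=\min\big(D,\lceil16k/\epsilon^2\rceil\big)\le16k^3.
\]
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{app:ip}. $\Box$

\section{Conclusions}

When error is measured against the margins, the cost of sketching a symmetric distance is determined by how the norm grows on disjoint copies of a vector. One rank-based sample is nearly optimal for all these distances. The same growth decides whether all pairwise distances can be stored in nearly linear space with small relative error.

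We have not optimized the logarithmic factors in (\ref{eq:char}), and the two bounds in Theorem \ref{thm:rel} match only up to a polynomial in $q(X)$. We also leave open the optimal error of separately computed sketches under a promise that $\|x-y\|$ is much smaller than the margins.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

The number of stored pairs is a sum of independent indicators with mean at most $\mu=M(1+\ln D)$. By Chernoff's bound it exceeds $6\mu$ with probability at most $2^{-6\mu}\le\delta/4$. This gives the size bound for both sketches, except with probability $\delta/2$.

Let $z=x-y$, and define the nonincreasing vector $w\in\mathbb R^{\lfloor D/m\rfloor}$ by
\[
w_a=x^*_{am}+y^*_{am},
\]
with $w_a=0$ for larger $a$. Let $\mathcal J$ be the set of powers of two in $[1,m]$, so that $|\mathcal J|\le J$. The error vector is
\[
g=2w+\frac{25}{J}\sum_{j\in\mathcal J}\frac{(w^{\oplus j})^*}{\sqrt j}.
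\]
Its summands are nonnegative and nonincreasing, so $T_t$ is additive over them. We will show that, except with probability $\delta/2$,
\begin{equation}\label{eq:goal}
|\hat T_t-T_t(z)|\le T_t(g)\qquad(1\le t\le D).
\end{equation}

\paragraph{Truncation.}
The number $z_i^{(l)}$ is the length of the part of the interval between $x_i$ and $y_i$ that lies outside $[-\tau_l,\tau_l]$. Since $\tau_l$ is nonincreasing,
\begin{equation}\label{eq:mono}
0\le z_i^{(l)}-z_i^{(l-1)}\le2\tau_{l-1},\qquad 0\le|z_i|-z_i^{(l)}\le2\tau_l .
\end{equation}
Fix $t$ and write $\zeta=z^{(l(t))}$. Since $2^{l(t)}b\ge t$, we have $\tau_{l(t)}\le w_t$. Hence
\begin{equation}\label{eq:bias}
|T_t(z)-T_t(\zeta)|\le2tw_t\le2T_t(w).
\end{equation}

\paragraph{Reduction to $t$ coordinates.}
Let $I$ index the $t$ largest entries of $\zeta$, with ties broken by index. This set does not depend on the $U_i$. Define
\[
\Delta_l(\lambda)=\sum_{i\in I}\big(2^l\mathbf 1\{U_i\le2^{-l}\}-1\big)c_{i,l}(\lambda),\qquad
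R=\sum_{l=1}^{l(t)}\sup_{\lambda\ge0}|\Delta_l(\lambda)|.
\]
By telescoping, the indices in $I$ contribute $\sum_{i\in I}(\zeta_i-\lambda)_++\sum_l\Delta_l(\lambda)$ to $\hat F_t(\lambda)$. By (\ref{eq:mono}), every other index contributes a nonnegative amount. Thus for all $\lambda\ge0$,
\[
t\lambda+\hat F_t(\lambda)\ge t\lambda+\sum_{i\in I}(\zeta_i-\lambda)_+-R\ge T_t(\zeta)-R.
\]
At $\lambda=\zeta_t^*$ the indices outside $I$ contribute zero, so the left side is at most $T_t(\zeta)+R$. Therefore
\begin{equation}\label{eq:R}
|\hat T_t-T_t(\zeta)|\le R.
\end{equation}

\paragraph{One level.}
Fix $1\le l\le l(t)$, and put $a=a_l=2^{l-1}b$ and $h=\min(t,4am)$. The minimality of $l(t)$ gives $a<t$, so $a\le h$.

By (\ref{eq:mono}), $0\le c_{i,l}(\lambda)\le2\tau_{l-1}\le2w_a$. The vector $z^{(l)}$ has at most $2\cdot2^lM=4am$ nonzero entries. So $\Delta_l(\lambda)$ is a sum of at most $h$ independent centered variables. Each is bounded by $B=2^{l+1}w_a$, and their total variance is at most $V=4h2^lw_a^2$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
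\begin{equation}\label{eq:bern}
|\Delta_l(\lambda)|\le\sqrt{2V\Lambda}+\tfrac23B\Lambda\le6w_a\sqrt{ha}\,\sqrt{\Lambda/b}.
\end{equation}
The last step uses $2^l\Lambda=2a\Lambda/b\le a\le h$.

The function $\Delta_l$ is piecewise linear and vanishes for large $\lambda$. Its breakpoints lie among the nonrandom values $z_i^{(l)}$ and $z_i^{(l-1)}$. It is enough to check (\ref{eq:bern}) at these values and at $0$. Over all $t$ and $l$ there are at most $3D^3$ such checks. Hence (\ref{eq:bern}) holds for all $t,l,\lambda$, except with probability $6D^3e^{-\Lambda}=\delta/2$.

\paragraph{Summing the levels.}
Let $j_l\in\mathcal J$ be the largest power of two not exceeding $\min(m,t/a_l)$. Then $h\le8a_lj_l$, and (\ref{eq:bern}) gives
\[
\sup_\lambda|\Delta_l(\lambda)|\le17\sqrt{\Lambda/b}\,\sqrt{j_l}\;a_lw_{a_l}.
\]
We have $a_lw_{a_l}\le2\sum_{a_l/2<s\le a_l}w_s$, and these ranges of $s$ are disjoint for different $l$. Also $a_l\le t/j_l$. So for each $j\in\mathcal J$,
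\[
\sum_{l:\,j_l=j}a_lw_{a_l}\le2\sum_{s\le t/j}w_s\le\frac2j\,T_t(w^{\oplus j}).
\]
Since $34\sqrt{\Lambda/b}\le25/J$, we obtain
\[
R\le\frac{25}J\sum_{j\in\mathcal J}\frac{T_t(w^{\oplus j})}{\sqrt j}.
\]
Together with (\ref{eq:bias}) and (\ref{eq:R}), this proves (\ref{eq:goal}).

\paragraph{All norms.}
The function $t\mapsto T_t(z)+T_t(g)$ is concave and nondecreasing, vanishes at $0$, and majorizes $\hat T$. Consequently $\tilde T_0=0$ and
\[
T_t(z)-T_t(g)\le\tilde T_t\le T_t(z)+T_t(g).
\]
The vector $\hat z$ is nonnegative and nonincreasing, so $T_t(\hat z)=\tilde T_t$. The last display therefore says that $T_t(\hat z)\le T_t(z^*+g)$ and $T_t(z)\le T_t(\hat z+g)$ for all $t$. By dominance, $\big|\|\hat z\|-\|z\|\big|\le\|g\|$ in every symmetric norm. Finally,
\[
\|g\|\le27\max_{j\le m}\frac{\|w^{\oplus j}\|}{\sqrt j}\le27E(m)\|w^{\oplus m}\|\le27E(m)(\|x\|+\|y\|),
\]
because $(w^{\oplus m})^*\le x^*+y^*$ in each coordinate. $\Box$

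\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We reduce from the index problem. Alice holds $L$ bits and sends one message. Bob must recover the bit at a position known only to him. Success probability $0.6$ requires $\Omega(L)$ bits, even with shared randomness \cite{KNR}.

For $m=1$, the inputs $x=\pm e_1$ and $y=e_1$ show that one bit is needed. Let $m\ge2$ and $E=E(m)$. Choose $v$ and $j_0$ attaining (\ref{eq:E}), with $\|v^{\oplus m}\|=1$. The formula
\[
\nu(\alpha)=\|(\alpha_1v,\dots,\alpha_mv)\|
\]
defines a symmetric norm on $\mathbb R^m$ that embeds isometrically in the given space. We work in this norm. Put $j=\lceil j_0/4\rceil$ and $\phi=\|v^{\oplus j}\|\le1$. Then $j\le m/2$, and the triangle inequality gives $\phi/\sqrt j\ge E/4$.

\paragraph{Distances as functions of a count.}
Let $\psi(r)$ be the $\nu$-norm of a vector with $j$ entries equal to $r$ and $m-j$ entries equal to $1$. It is convex, with $\psi(0)\le1$ and $\psi(r)\ge r\phi$. Set $H=1+2/\phi$. The average slope of $\psi$ on $[0,H-1]$ is at least $\phi/2$. By convexity, $\psi(H+1)-\psi(H-1)\ge\phi$.

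For $0\le a\le j$, let $G(a)$ be the $\nu$-norm of a vector with $a$ entries $H+1$, with $j-a$ entries $H-1$, and with $m-j$ entries $1$. Then $G$ is nondecreasing and
\begin{equation}\label{eq:G}
G(j)-G(0)\ge\phi .
\end{equation}

Alice will hold $\sigma\in\{\pm1\}^m$. Bob will choose $\eta\in\{0,\pm1\}^m$ with exactly $j$ nonzero entries. If $\sigma_i=\eta_i$ at exactly $a$ positions, then
\[
\nu(\sigma+H\eta)=G(a),\qquad \nu(\sigma-H\eta)=G(j-a).
\]
By (\ref{eq:G}), one of the nondecreasing functions $\Gamma(a)=G(a)$ and $\Gamma(a)=-G(j-a)$ satisfies
\[
\Gamma(\lceil j/2\rceil)-\Gamma(0)\ge\phi/2.
\]
Use the inputs $x=\sigma/3$ and $y=\mp H\eta/3$, with the sign that corresponds to this $\Gamma$. They lie in the unit ball because $\nu(\sigma)=1$ and $\nu(H\eta)=\phi+2\le3$. The sorted absolute values of Alice's input do not depend on $\sigma$. The sketch lets Bob estimate $\Gamma(a)$ to within $3cE$ with probability $2/3$.

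Put $a_s=\min(s^2,\lceil j/2\rceil)$. These points cut $[0,\lceil j/2\rceil]$ into at most $2\sqrt j$ intervals. Hence some $s\ge0$ with $s^2<\lceil j/2\rceil$ satisfies
\begin{equation}\label{eq:gap}
\Gamma(a_{s+1})-\Gamma(s^2)\ge\frac{\phi}{4\sqrt j}\ge\frac E{16}.
\end{equation}
Alice fixes her first $j$ signs to $+1$. At least $m/2$ positions remain free. We take $c\le1/2000$ and consider two cases.

\paragraph{Case $s\le9$.}
The interval in (\ref{eq:gap}) has length at most $19$. So $\Gamma(a+1)-\Gamma(a)\ge E/304>6cE$ for some $a\le j-1$. Alice writes one bit in each free position. Bob sets $\eta=1$ at the position he wants. He places his other $j-1$ signs on the fixed positions so that exactly $a$ of them agree with $\sigma$. The total number of agreements is $a$ or $a+1$, according to the wanted bit. This solves the index problem on at least $m/2$ bits.

\paragraph{Case $s\ge10$.}
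We use the majority encoding of Jayram, Kumar and Sivakumar \cite{JKS} on many blocks. Let $N=2s^2+1$, so that $200\le N\le j$. Let $k$ be the largest odd integer at most $N/200$. Then $k\ge N/600$. The free positions contain at least $m/(4N)$ disjoint blocks of length $N$. Alice encodes $k$ bits in each block, hence at least $m/2400$ bits in all. She sets any unused positions to $+1$.

Let $r_1,\dots,r_N\in\{\pm1\}^k$ be shared, independent and uniform. Alice encodes $\beta\in\{\pm1\}^k$ by the $N$ signs $\mathrm{sign}\langle\beta,r_u\rangle$. To learn $\beta_i$, Bob places the signs $r_u(i)$ on this block, and places $-1$ on $j-N$ of the fixed positions. The number of agreements is $a=(N+Z)/2$, where
\[
Z=\sum_{u=1}^Nr_u(i)\,\mathrm{sign}\langle\beta,r_u\rangle .
\]
The summands are independent signs, each with mean $\beta_i\binom{k-1}{(k-1)/2}2^{-(k-1)}$. Therefore
\[
\mathbb E(\beta_iZ)\ge N/\sqrt{2k}\ge10\sqrt N,\qquad \mathrm{Var}(Z)\le N.
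\]
By Chebyshev's inequality, $\beta_iZ\ge4\sqrt N\ge4s+1$ with probability at least $35/36$. On this event, $a\ge(s+1)^2$ if $\beta_i=1$, and $a\le s^2$ if $\beta_i=-1$. By (\ref{eq:gap}), Bob recovers $\beta_i$ with probability at least $2/3-1/36>0.6$.

In both cases the sketch has $\Omega(m)$ bits. Decreasing $c$ if necessary completes the proof. $\Box$

\section{Proof of Theorem \ref{thm:rel}}\label{app:rel}

We first prove part 1 with error $34\epsilon$. Rescaling $\epsilon$ then gives the statement.

\paragraph{The auxiliary quasi-norms.}
Let $P=\log_2q$ and $\omega(a)=\min(a^2,a^{1/P})$. For $1\le t\le D$ define
\[
N_t(z)=\max_{1\le s\le D}\omega(s/t)\,z^*_s .
\]
The function $\omega$ is increasing, and $\omega(ra)\le r^2\omega(a)$ for $r\ge1$. The $s$-th largest absolute value in a sum of three vectors is at most the sum of their $\lceil s/3\rceil$-th largest absolute values. Hence
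\begin{equation}\label{eq:quasi}
N_t(z+z'+z'')\le27\max\big(N_t(z),N_t(z'),N_t(z'')\big).
\end{equation}

We claim that if $q(X)\le q$, then
\begin{equation}\label{eq:boyd}
\big\|(N_t(z))_{t=1}^D\big\|_X\le8\|z\|_X .
\end{equation}
Split the range of $s$ into the intervals $[q^it,q^{i+1}t)$ and $[t/2^{i+1},t/2^i)$ for $i\ge0$. This gives
\[
N_t(z)\le\sum_{i\ge0}2^{i+1}z^*_{q^it}+\sum_{i\ge0}4^{-i}z^*_{\lceil t/2^{i+1}\rceil}.
\]
After sorting, $q$ copies of $(z^*_{qt})_t$ are at most $z^*$ in each coordinate. So $(z^*_{qt})_t$ has norm at most $\|z\|_X/4$, and by iteration $(z^*_{q^it})_t$ has norm at most $4^{-i}\|z\|_X$. For an integer $r\ge1$, the vector $(z^*_{\lceil t/r\rceil})_{t\le D}$ has norm at most $r\|z\|_X$, as one sees by splitting $t$ into residue classes modulo $r$. Each of the two sums thus contributes at most $4\|z\|_X$, which proves (\ref{eq:boyd}).

\paragraph{The hierarchy.}
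We build a separate structure for each power of two $t_0\le D$. Write $d(x,y)=N_{t_0}(x-y)$, and set $K=\lceil2\cdot54^P\rceil$ and $h=4K^2$.

Let $L_0$ be the set of rows. If $|L_j|\le h$, put $B_j(x)=L_j$ for all $x\in L_j$ and stop. Otherwise let $B_j(x)$ consist of the $h$ members of $L_j$ nearest to $x$ under $d$, including $x$. Choose $L_{j+1}\subseteq L_j$ that meets every $B_j(x)$ and has size at most $|L_j|/K$. To see that such a set exists, select each member with probability $(\ln h)/h$, and then add each $x$ whose set $B_j(x)$ was missed. The expected size is at most $|L_j|(1+\ln h)/h\le|L_j|/K$.

The \emph{edges of level $j$} are the pairs $(x,x')$ with $x\in L_j$ and $x'\in B_j(x)$. There are at most $hnK^{-j}$ of them. We store their endpoints.

Given two rows $x_0$ and $y_0$, proceed for $j=0,1,\dots$ as follows. If $x_j$ and $y_j$ are joined by an edge of level $j$, use that edge and stop. Otherwise move to
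\[
x_{j+1}\in B_j(x_j)\cap L_{j+1},\qquad y_{j+1}\in B_j(y_j)\cap L_{j+1}.
\]
Both moves have length at most $d(x_j,y_j)$, because neither row is in the other's list. By (\ref{eq:quasi}), $d(x_{j+1},y_{j+1})\le27d(x_j,y_j)$. The process stops at the last level, if not before.

It follows that $z=x_0-y_0$ is a signed sum of edge differences, with at most two from each level. Each difference $g$ used at level $j$ satisfies $N_{t_0}(g)\le27^jN_{t_0}(z)$.

\paragraph{The stored samples.}
Let $r_j=\lceil(4\cdot54^j/\epsilon)^P\rceil$. Truncate each edge difference $g$ of level $j$ to its $r_jt_0$ largest entries in absolute value. This changes each coordinate by at most $g^*_{r_jt_0}\le r_j^{-1/P}N_{t_0}(g)$. The corresponding sum $\tilde z$ of truncated differences therefore satisfies
\begin{equation}\label{eq:linf}
\|\tilde z-z\|_\infty\le\sum_{j\ge0}2\cdot27^j\,\frac{\epsilon}{4\cdot54^j}\,N_{t_0}(z)=\epsilon N_{t_0}(z).
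\end{equation}

Let $b'=C'\epsilon^{-2}\ln(nD)$ for a large constant $C'$, and let $\pi=\min(1,b'/t_0)$. Form a set $S$ by including each coordinate independently with probability $\pi$. For each edge, store only the retained entries whose indices lie in $S$. The expected number of words is
\[
O\Big(\sum_jhnK^{-j}r_jb'\Big)=O\big(n(C/\epsilon)^{P+2}\log(nD)\big).
\]
Summing over the $O(\log D)$ values of $t_0$ gives the stated size.

\paragraph{Decoding.}
For $t_0\le t<2t_0$ with $t\le D$, let $\hat z_t$ be the $\lceil\pi t\rceil$-th largest value of $|\tilde z_i|$ over $i\in S$. It is zero if $S$ is too small. Let $Q_t$ be the same statistic for $z$. By (\ref{eq:linf}),
\begin{equation}\label{eq:Q}
|\hat z_t-Q_t|\le\epsilon N_{t_0}(z)\le4\epsilon N_t(z).
\end{equation}

Define $z_t^-=z^*_{\lfloor(1+\epsilon)t\rfloor}$ and $z_t^+=z^*_{\lceil t/(1+\epsilon)\rceil}$. With probability at least $3/4$, we have $z_t^-\le Q_t\le z_t^+$ for all pairs of rows and all $t$. Indeed, if $\pi=1$, then $Q_t=z_t^*$. Otherwise $\pi t\ge b'$, and Chernoff's bound gives the following two statements except with probability $e^{-\Omega(\epsilon^2b')}$:
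\begin{itemize}
\item $S$ contains fewer than $\lceil\pi t\rceil$ of the $\lceil t/(1+\epsilon)\rceil-1$ largest coordinates of $|z|$;
\item $S$ contains at least $\lceil\pi t\rceil$ of the $\lfloor(1+\epsilon)t\rfloor$ largest coordinates, provided this number is at most $D$. (If it exceeds $D$, then $z_t^-=0$.)
\end{itemize}
A union bound over at most $n^2D$ cases applies. By Markov's inequality, we can fix an outcome for which all these bounds hold and the size is at most twice its expectation.

Suppose $u\ge1$ entries of $|z|$ exceed a level $\lambda\ge0$. Then at most $(1+\epsilon)u$ entries of $z^+$ exceed it. The number of entries of $z^-$ that exceed it is at least $(u+1)/(1+\epsilon)-1\ge(1-2\epsilon)u$. By (\ref{eq:top}) and dominance,
\[
\|z^+\|_X\le(1+\epsilon)\|z\|_X,\qquad\|z^-\|_X\ge(1-2\epsilon)\|z\|_X .
\]
With (\ref{eq:Q}) and (\ref{eq:boyd}), this gives $\big|\|\hat z\|_X-\|z\|_X\big|\le34\epsilon\|z\|_X$ for every $X$ with $q(X)\le q$.

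\paragraph{Part 2.}
Let $k=\min(q(X)-1,\lfloor n/2\rfloor)$. By the definition of $q(X)$, there is a vector $v$ with $\|v^{\oplus k}\|=1$ and $\phi=\|v\|>1/4$. Define $\nu$, $H$ and $G$ as in Appendix \ref{app:lower}, with $m=k$ and $j=1$. The derivation of (\ref{eq:G}) applies unchanged.

As rows, take the images in $X$ of $He_1,\dots,He_k$ and of $n-k$ arbitrary sign vectors $\sigma\in\{\pm1\}^k$. The distance $\nu(\sigma-He_i)$ equals $G(0)$ if $\sigma_i=1$ and $G(1)$ otherwise. These two values are at most $4$ and differ by more than $1/4$. So estimates with relative error $1/40$ reveal all $k(n-k)$ signs. This remains true after rounding the entries, which have absolute value at most $3$, to multiples of $1/(1000D)$. The summary therefore needs $\Omega(nk)$ bits. $\Box$

\section{Proof of Theorem \ref{thm:ip}}\label{app:ip}

The choice $\hat v=v$ is always a sparsification with $s=D$, and this settles the case $k>D$. If $k\le D$, then $k$ normalized coordinate vectors span a copy of $l_\infty^k$ with distortion at most $k$. The hypothesis forces $k>1/\epsilon$, so $\lceil16k/\epsilon^2\rceil\le16k^3$. It remains to construct a sparsification with $s=\lceil16k/\epsilon^2\rceil$.

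Fix $v$ with $\|v\|\le1$. Write $v_A$ for its restriction to a set $A$ of coordinates. Call $A$ \emph{heavy} if $\|v_A\|\ge2\epsilon$. We first find a measure that charges every heavy set, in the spirit of the control measures of Kalton and Roberts \cite{KR}.

\paragraph{The sampling weights.}
We claim that some probability measure on the coordinates gives mass at least $1/(8k)$ to every heavy set. Suppose not. By the minimax theorem, there is a distribution on heavy sets that covers each coordinate with probability less than $1/(8k)$. Draw $A_1,\dots,A_{2k}$ independently from it, and put
\[
B_a=A_a\setminus\bigcup_{a'\ne a}A_{a'} .
\]

Condition on $A_a$. By unconditionality, there is a functional $f$ supported on $A_a$ with $\|f\|_*\le1$, with $f_iv_i\ge0$ for all $i$, and with $\sum_if_iv_i\ge2\epsilon$. Each coordinate of $A_a$ is removed with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ at most half of the sum $\sum_if_iv_i$ is removed. In that case $\|v_{B_a}\|\ge\epsilon$.

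Some outcome therefore contains $k$ disjoint sets $B_a$ with $\|v_{B_a}\|\ge\epsilon$. For these sets, unconditionality gives
\[
\epsilon\max_a|\alpha_a|\le\Big\|\sum_a\alpha_av_{B_a}\Big\|\le\max_a|\alpha_a|
\]
for all real $\alpha_a$. This contradicts the hypothesis and proves the claim.

Average this measure with the uniform one. The result is a measure $\mu$ of full support with $\mu(A)\ge1/(16k)$ for every heavy $A$.

\paragraph{The estimate.}
Draw $i_1,\dots,i_s$ independently from $\mu$, and set
\[
\hat v=\frac1s\sum_{u=1}^s\frac{v_{i_u}}{\mu_{i_u}}\,e_{i_u}.
\]
Fix $w$ with $\|w\|_*\le1$, and put $g_i=v_iw_i/\mu_i$. Then $\langle\hat v,w\rangle$ is the sample mean of $g$. Moreover $\mathbb E_\mu g=\langle v,w\rangle$ and $\mathbb E_\mu|g|\le1$.

The set $A=\{i:|g_i|>16k\}$ has $\mu(A)<1/(16k)$, so it is not heavy. Hence $\mathbb E_\mu|g\mathbf 1_A|\le\|v_A\|<2\epsilon$, and the sample mean of $g\mathbf 1_A$ has expected absolute error at most $4\epsilon$.

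On the complement, $\mathbb E_\mu(g^2\mathbf 1_{A^c})\le16k$. The sample mean of $g\mathbf 1_{A^c}$ therefore has expected absolute error at most $\sqrt{16k/s}\le\epsilon$.

Altogether $\mathbb E|\langle\hat v-v,w\rangle|\le5\epsilon$. Markov's inequality completes the proof. $\Box$

\end{document}
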